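\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Aff}{\operatorname{Aff}}
\newcommand{\law}{\xrightarrow{\mathcal L}}

\begin{document}

\title{Efficient estimation of the slope in a Brownian regression model when the random sampling times are not recorded}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a linear trend perturbed by Brownian increments and sampled at random times, when only the $n$ responses are recorded. Under jittered sampling, least squares is unaffected by the loss of the times. Under renewal sampling, the optimal rate is only $\sqrt n$. We prove local asymptotic normality and construct efficient estimators, both when the law of the gaps is known and when it is unknown. These estimators use the size of the noise to measure the elapsed time. For exponential gaps and slope $a\neq0$, the two optimal variances are $3a^2/4$ and $4a^2$. The gap law need not be smooth. It must give mass $o(x^{1/4})$ to $(0,x]$, and this exponent cannot be lowered.
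\end{abstract}

\vskip0.3cm
{\bf 2020 AMS Classification Numbers:} 62F12; 62G20; 62M09.

\section{Introduction}

Measurements taken at random times do not always come with time stamps. A cheap sensor may have no clock, and an archive may keep only the order of the readings. The resulting loss of information has been examined in a few models. A\"it-Sahalia and Mykland \cite{AM} compare likelihood estimators for a stationary diffusion with and without the sampling intervals. Weller and Goyal \cite{WG} compute Cram\'er--Rao bounds numerically under independent jitter. In these settings the data are Markov or independent, so the likelihood is a product. This structure disappears for a trend observed at renewal times, because the timing errors accumulate. For that scheme, Kumar \cite{K} proves an upper bound $O(1/n)$ on the mean square error for a band-limited signal, with noise independent of the times. We know of no exact efficiency bound for unrecorded renewal times in regression.

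We consider the model of Roa, Torres and Tudor \cite{RTT},
\begin{equation}\label{model}
Y_{\tau_i}=a\tau_i+W_{\tau_i}-W_{\tau_{i-1}},\qquad i=1,\dots,n,\qquad n=[\alpha N].
\end{equation}
Here $W$ is a standard Brownian motion, $0<\alpha\le1$, and the times $0=\tau_0<\tau_1<\cdots$ are independent of $W$, with spacing of order $1/N$. It is shown in \cite{RTT} that the error of the least squares estimator (LSE), multiplied by $N$, converges to $\mathcal N(0,3/\alpha^3)$ for both jittered and exponential renewal times. Araya et al.\ \cite{A} prove consistency for fractional noise. Bertin, Torres and Viitasaari \cite{BTV} find the limit of the error for any continuous noise and for dependent gaps. All these estimators use the times. We ask how well $a$ can be estimated from $Y_{\tau_1},\dots,Y_{\tau_n}$ alone.

The question has a special feature in (\ref{model}): the variance of each error is the unobserved gap, so the noise carries information about the clock. We determine exactly how much. Let the gaps be independent copies of $\xi/N$, and let $a\ne0$. Under the hypotheses of Section 2, the optimal rate is $\sqrt n$ and the optimal asymptotic variance is
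\begin{equation}\label{bounds}
\sigma_1^2=\frac{a^2\,\E[\Var(\xi\mid W_\xi)]}{(\E\xi)^2}
\qquad\text{or}\qquad
\sigma_2^2=\frac{2a^2\,\E\xi^2}{(\E\xi)^2},
\end{equation}
according as the law of $\xi$ is known or unknown.

The main work is the lower bound. The data are a random walk observed through noise that is $\sqrt N$ times larger than its steps and depends on them. Moreover, a change of slope rescales the steps, which is a singular perturbation if their law has an atom. We show that it can be imitated by a regular perturbation of some of the gaps. We then compute how much of that perturbation is visible in the data.

Section 2 describes the sampling schemes and the observations. Section 3 constructs the estimators. Section 4 gives the limit of the likelihood ratio and proves efficiency. Section 5 treats exponential gaps and shows that our condition on short gaps has the right exponent. Technical proofs are in the appendix.

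\section{Preliminaries}

\subsection{Random times}

We use the two schemes of \cite{RTT}, with a general gap law in the second.

\begin{enumerate}
\item {\bf Jittered sampling (JS).} Here $\tau_i=(i+\nu_i)/N$ for $i\ge1$, where the $\nu_i$ are i.i.d.\ with a symmetric density on $[-\frac12,\frac12]$. We put $\mu=1$.
\item {\bf Renewal sampling (RS).} Here $\tau_i=S_i/N$ and $S_i=\xi_1+\dots+\xi_i$, where the $\xi_i$ are i.i.d.\ with law $G$ on $(0,\infty)$. We put $\mu=\E\xi_1$ and write $G(x)=G((0,x])$.
\end{enumerate}

Unless JS is mentioned, we work under RS. The hypotheses are the following.
\begin{itemize}
\item[(H1)] $\E\xi_1^2<\infty$.
\item[(H2)] On some open interval, $G$ dominates a positive multiple of Lebesgue measure.
\item[(H3)] $G(x)=o(x^{1/4})$ as $x\downarrow0$.
\end{itemize}
They hold for exponential, uniform and lognormal laws, and for Gamma and Weibull laws with shape greater than $1/4$. Atoms and singular components are allowed.

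\subsection{The observations}

Put $\eps_i=\sqrt N(W_{\tau_i}-W_{\tau_{i-1}})$. The pairs $\zeta_i=(\xi_i,\eps_i)$ are independent copies of $\zeta=(\xi,\eps)$, where $\xi\sim G$ and, given $\xi$, $\eps\sim\mathcal N(0,\xi)$. The law $\PP$ of this sequence does not depend on $N$. The statistician knows $N$ and observes only $X(a)=(X_1,\dots,X_n)$, where
\[
X_i=\sqrt N\,Y_{\tau_i}=\frac{aS_i}{\sqrt N}+\eps_i .
\]
Define
\[
m(\eps)=\E[\xi\mid\eps],\qquad \eta=\xi-m(\eps),\qquad v=\E\eta^2=\E[\Var(\xi\mid\eps)].
\]
The function $m$ is even. If $G$ is nondegenerate and satisfies (H1), then $0<v<\Var\xi$. Indeed, the law of $\xi$ given $\eps$ is equivalent to $G$, and $\operatorname{Cov}(\xi,\eps^2)=\Var\xi>0$.

Let $\mathcal K$ be the space of $k\in C^2(\R)$ such that $k,k',k''$ are bounded and $\E k(\xi)=0$. For $h\in\R$, $k\in\mathcal K$ and large $N$, we perturb the slope and the gap law by setting
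\[
a_N=a\Big(1+\frac h{\sqrt n}\Big),\qquad
\frac{d\PP_N^k}{d\PP}=\prod_{j=1}^n\Big(1+\frac{k(\xi_j)}{\sqrt n}\Big).
\]
We denote by $P_N^{h,k}$ the law of $X(a_N)$ under $\PP_N^k$, and we put $P_N=P_N^{0,0}$. By Le Cam's lemmas \cite[Chapter 6]{V}, $\PP_N^k$ is contiguous to $\PP$, and for centered square integrable $g$,
\begin{equation}\label{third}
\frac1{\sqrt n}\sum_{i=1}^n g(\zeta_i)\law\mathcal N\big(\E[g(\zeta)k(\xi)],\,\E g(\zeta)^2\big)\quad\text{under }\PP_N^k .
\end{equation}
The symbols $o_P$, $O_P$ and $\|\cdot\|_2$ refer to $\PP$.

\section{Estimators that do not use the times}

A first idea is to replace $\tau_i$ by its mean $i\mu/N$ in the LSE. This gives
\[
\check a_N=\frac{N\sum_{i=1}^n i\,Y_{\tau_i}}{\mu\sum_{i=1}^n i^2}.
\]
The two schemes, which give the same limit when the times are recorded, now behave differently.

\begin{prop}\label{nominal}
Under JS, $N(\check a_N-a)\law\mathcal N(0,3/\alpha^3)$. Under RS and (H1),
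\[
\sqrt n(\check a_N-a)\law\mathcal N\Big(0,\frac{6a^2\Var\xi}{5\mu^2}\Big).
\]
\end{prop}

To do better under RS, we recover the total rise $aS_n$ of the signal and the empirical averages of the noise. Let $d=[\sqrt N]$ and
\[
w_j=\frac{4d+2-6j}{d(d-1)},\qquad 1\le j\le d.
\]
These are the weights of linear extrapolation: $\sum w_j=1$, $\sum jw_j=0$ and $|w_j|\le C/d$. Define
\[
M_N=\frac{\sqrt N}{n}\sum_{j=1}^d w_jX_{n+1-j},\qquad
r_i^{\pm}=X_i-\sum_{j=1}^d w_jX_{i\pm j}\quad(d<i\le n-d).
\]
The residuals $r_i^\pm$ estimate $\eps_i$ with an error of order $N^{-1/4}$. An average of $f(r_i^\pm)$ therefore has in general a bias of order $N^{-1/2}$, which is too large. We remove it by a jackknife combination:
\begin{equation}\label{F}
F_N(f)=\frac1{n-2d}\sum_{i=d+1}^{n-d}\Big[2f\Big(\frac{r_i^-+r_i^+}2\Big)-\frac{f(r_i^-)+f(r_i^+)}2\Big].
\end{equation}
For $f(x)=x^2$ the summand is $r_i^-r_i^+$.

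Call $f$ \emph{admissible} if it is even, Lipschitz and $C^1$ on $\R\setminus\{0\}$, and if for some $\kappa\in\R$,
\begin{equation}\label{adm}
\E f(\eps+t)=\E f(\eps)+\kappa t^2+o(t^2),\qquad t\to0 .
\end{equation}
Every even $f\in C_c^\infty(\R)$ is admissible. So is $|x|$ when $\eps$ has a continuous density.

\begin{lemma}\label{resid}
Assume (H1), and let $f$ be admissible or $f(x)=x^2$. Uniformly for $a$ in bounded sets,
\begin{equation}\label{expand}
M_N=\frac{aS_n}n+o_P(n^{-1/2}),\qquad F_N(f)=\frac1n\sum_{i=1}^nf(\eps_i)+o_P(n^{-1/2}).
\end{equation}
\end{lemma}

Proposition \ref{nominal} and Lemma \ref{resid} are proved in the appendix.

We extend $F_N$ to every other even $f$ with $\E f(\eps)^2<\infty$. Take even $f_l\in C_c^\infty(\R)$ with $\|(f-f_l)(\eps)\|_2\to0$. Choose $N_1<N_2<\cdots$ so that, for $N\ge N_l$ and $|a|\le l$, the remainder for $f_l$ in (\ref{expand}) exceeds $1/(l\sqrt n)$ in absolute value with probability at most $1/l$. For $N_l\le N<N_{l+1}$, set
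\[
F_N(f)=F_N(f_l)+\E(f-f_l)(\eps).
\]
By Chebyshev's inequality, (\ref{expand}) remains true. This statistic uses $G$ but not $a$.

Our two estimators divide the rise of the signal by an estimate of the elapsed time:
\[
\hat a_N=\frac{M_N}{F_N(m)},\qquad \tilde a_N=\frac{M_N}{F_N(x^2)} .
\]
They are set to zero if the denominator vanishes. The first predicts each gap from its own Brownian increment. The second uses the classical fact that quadratic variation measures Brownian time, and it requires no knowledge of $G$.

\begin{prop}\label{clt}
Assume (H1). For all $h\in\R$ and $k\in\mathcal K$,
\[
\sqrt n(\hat a_N-a_N)\law\mathcal N(0,\sigma_1^2)\ \text{ under }P_N^{h,0},\qquad
\sqrt n(\tilde a_N-a_N)\law\mathcal N(0,\sigma_2^2)\ \text{ under }P_N^{h,k}.
\]
\end{prop}

\begin{proof}
Apply (\ref{expand}) with slope $a_N$. Both denominators tend to $\mu$, so the normalized errors are
\[
\frac a{\mu\sqrt n}\sum_{i=1}^n(\xi_i-m(\eps_i))+o_P(1)\qquad\text{and}\qquad
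\frac a{\mu\sqrt n}\sum_{i=1}^n(\xi_i-\eps_i^2)+o_P(1).
\]
We have $\E(\xi-\eps^2)^2=2\E\xi^2$ and $\E[(\xi-\eps^2)k(\xi)]=0$. Contiguity and (\ref{third}) finish the proof.
\end{proof}

\section{Limit of the likelihood ratio and efficiency}

In this section we assume (H1)--(H3) and $a\ne0$. Fix $h\in\R$ and $k\in\mathcal K$, and put
\begin{equation}\label{ell}
c=\frac{h\mu+\E[k(\xi)\eta]}v,\qquad
\ell_{h,k}(\zeta)=\E[k(\xi)\mid\eps]+c\,\eta,\qquad I=\E\,\ell_{h,k}(\zeta)^2 .
\end{equation}
We shall prove that $\ell_{h,k}$ is the asymptotic score of the observations. We first need some notation.

By (H2), we can write $G=\beta G_1+(1-\beta)G_0$, where $0<\beta<1$, $G_0$ is a probability law, and $G_1$ has a density $g_1$ with $\sqrt{g_1}\in C_c^\infty((0,\infty))$. This splitting, and its use for integration by parts, are standard; see \cite{BC}. We enlarge $\PP$ by i.i.d.\ Bernoulli$(\beta)$ marks $\chi_j$, so that $\xi_j$ has law $G_{\chi_j}$ given $\chi_j$. Call $j$ \emph{smooth} if $\chi_j=1$ and \emph{rigid} otherwise. At a smooth index, $\zeta_j$ has density
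\[
p(x,e)=g_1(x)(2\pi x)^{-1/2}\exp\big(-e^2/(2x)\big).
\]
Since $\sqrt p$ is a Schwartz function, $\rho_j=\chi_j(\partial_xp/p)(\zeta_j)$ is square integrable.

A \emph{run} consists of a smooth index and the rigid indices that follow it before the next smooth one. Its \emph{anchor} is the first of its rigid indices with the smallest gap. If it has no rigid index, the anchor is its smooth index. The indices before the first smooth one form an initial run with anchor $0$. Write $i^*$ for the anchor of the run containing $i$, with $0^*=0$, and set
\[
b_j=S_{j^*}-S_{(j-1)^*},\qquad s_j=-\chi_j(1+b_j\rho_j).
\]
Thus $b_j=0$ for rigid $j$. For smooth $j$ we have $b_j=\xi_j+R_j$, where $R_j\ge0$ depends only on the marks and the rigid gaps. Also $b_1+\dots+b_i=S_{i^*}$.

Put $\delta=h/\sqrt n$. Let $\QQ_N$ be the image of $\PP_N^k$ under the map
\[
\xi_j\longmapsto\xi_j+\delta b_j,\qquad 1\le j\le n,
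\]
which fixes all other coordinates. (The new gaps are allowed to be negative.) This map moves only smooth gaps. It sends $S_i$ to $S_i+\delta S_{i^*}$, so it reproduces the change of slope exactly at the anchors, where the noise may be very small.

\begin{lemma}\label{anchor}
The total variation distance between $P_N^{h,k}$ and the law of $X(a)$ under $\QQ_N$ tends to zero.
\end{lemma}

Next we cut the indices into blocks of fixed length $L$. Let $\mathcal I_L$ be the set of smooth indices in $[1,L]$ other than the first and the last one. Then
\[
\Sigma_L=h\sum_{j\in\mathcal I_L}s_j+\sum_{j=1}^Lk(\xi_j)
\]
is a centered, square integrable function of the first block $(\chi_j,\zeta_j)_{j\le L}$. Choose a bounded centered function $t_L$ of this block with $\|t_L-\Sigma_L\|_2\le1$. Let $t_L^{(q)}$ be the same function of the $q$th block. For large $N$, define
\[
\frac{d\QQ_{N,L}}{d\PP}=\prod_{q=1}^{[n/L]}\Big(1+\frac{t_L^{(q)}}{\sqrt n}\Big).
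\]

\begin{lemma}\label{blocks}
$\displaystyle\lim_{L\to\infty}\limsup_{N\to\infty}d_{TV}(\QQ_N,\QQ_{N,L})=0$.
\end{lemma}

\begin{lemma}\label{proj}
Let $O_L=(S_L,\eps_1,\dots,\eps_L)$. Then $L^{-1}\|\E[\Sigma_L\mid O_L]\|_2^2\to I$ as $L\to\infty$.
\end{lemma}

These three lemmas are proved in the appendix. Lemma \ref{proj} is a relative of the central limit theorem in Fisher information \cite{JB}. The reciprocal of a mean conditional variance appears in its conditional versions, for instance in \cite{MYYZ} and, under log-concavity, in \cite{YY}. We give a direct proof, since here $S_L$ may have atoms for every $L$.

We now bound the Hellinger affinity $\Aff(P,Q)=\int\sqrt{dP\,dQ}$. We do so by revealing the hidden process at the ends of the blocks, a device used for diffusions in \cite{GJ,GG}. The general principle that loss of information projects the score is studied in \cite{LY}.

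\begin{prop}\label{aff}
$\displaystyle\liminf_{N\to\infty}\Aff(P_N,P_N^{h,k})\ge e^{-I/8}$.
\end{prop}

\begin{proof}
Fix $L$. Put $O_{L,N}=\big(S_L,(\eps_i+aS_i/\sqrt N)_{i\le L}\big)$ and $\bar t=\E[t_L\mid O_{L,N}]$. Form the same vector in each block, with partial sums restarted at the beginning of the block. Then $X(a)$ is a function of these independent vectors and of the pairs in the last incomplete block. Affinity can only increase under a measurable map. Hence the law $Q_{N,L}$ of $X(a)$ under $\QQ_{N,L}$ satisfies
\begin{equation}\label{affblock}
\Aff(P_N,Q_{N,L})\ge\Big(\E\sqrt{1+\bar t/\sqrt n}\Big)^{[n/L]}
=\Big(1-\frac{\|\bar t\|_2^2}{8n}+O(n^{-3/2})\Big)^{[n/L]} .
\end{equation}

Let $u=t_L-\E[t_L\mid O_L]$, a bounded function of the block. Let $u_N$ be this function evaluated after replacing each $\eps_i$ by $\eps_i+aS_i/\sqrt N$. Given the marks and gaps, this is a vanishing translation of a nondegenerate Gaussian vector. By continuity of translations and dominated convergence, $u_N-u\to0$ in $L^1$, and the law of the translated block converges in total variation. Uniformly over measurable $|\phi|\le1$, we get
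\[
\E[u\,\phi(O_{L,N})]=\E[u_N\,\phi(O_{L,N})]+o(1)=\E[u\,\phi(O_L)]+o(1)=o(1).
\]
Thus $\E[u\mid O_{L,N}]\to0$ in $L^1$, and also in $L^2$ because $u$ is bounded. It follows that
\[
\limsup_N\|\bar t\|_2\le\|\E[t_L\mid O_L]\|_2\le\|\E[\Sigma_L\mid O_L]\|_2+1 .
\]
Insert this in (\ref{affblock}), and let $N\to\infty$ and then $L\to\infty$. Since $|\Aff(P,Q)-\Aff(P,Q')|^2\le2d_{TV}(Q,Q')$, Lemmas \ref{anchor}--\ref{proj} give the result.
\end{proof}

The statistics of Section 3 already separate the two laws as much as Proposition \ref{aff} allows. This determines the likelihood ratio.

\begin{theorem}\label{lan}
Assume (H1)--(H3) and $a\ne0$. For all $h\in\R$ and $k\in\mathcal K$,
\[
\log\frac{dP_N^{h,k}}{dP_N}\big(X(a)\big)=\frac1{\sqrt n}\sum_{i=1}^n\ell_{h,k}(\zeta_i)-\frac I2+o_P(1).
\]
In particular, when $G$ is known, the model is locally asymptotically normal at rate $\sqrt n$, with Fisher information $\mu^2/(a^2v)$ for the slope.
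\end{theorem}

\begin{proof}
Write $\ell_{h,k}(\zeta)=c(\xi-\mu)+f(\eps)$, where $f$ is even and centered. Consider the statistic
\[
T_N=\sqrt n\,\big\{c\,(M_N/a-\mu)+F_N(f)\big\}.
\]
By (\ref{expand}), with slope $a$ it equals $n^{-1/2}\sum\ell_{h,k}(\zeta_i)+o_P(1)$. With slope $a_N$ there is an additional term $ch\mu$. From (\ref{ell}),
\[
ch\mu+\E[k(\xi)\ell_{h,k}(\zeta)]=c^2v+\|\E[k(\xi)\mid\eps]\|_2^2=I .
\]
By (\ref{third}), $T_N$ therefore converges in law to $\mathcal N(0,I)$ under $P=P_N$, and to $\mathcal N(I,I)$ under $Q=P_N^{h,k}$.

Let $T_N^K=\max(-K,\min(T_N,K))$ and $z=\exp\{(T_N^K-I/2)/4\}$. Then
\[
\E_P\Big(z-z^{-1}\sqrt{dQ/dP}\Big)^2\le \E_Pz^2+\E_Qz^{-2}-2\Aff(P,Q).
\]
Let $N\to\infty$ and then $K\to\infty$. Both expectations on the right tend to $e^{-I/8}$. By Proposition \ref{aff}, the left side tends to zero in this iterated limit. Since $T_N$ is tight, $\log(dQ/dP)-T_N+I/2\to0$ in $P$-probability.
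\end{proof}

We can now answer the question of the introduction. Let $\omega:\R\to[0,\infty)$ be bounded, continuous, even, and nondecreasing on $[0,\infty)$. For estimators $A=(A_N)$ based on the responses and a set $\Theta\subset\R\times\mathcal K$, define the local asymptotic risk
\[
\mathrm{Risk}(A,\Theta)=\sup_{J\subset\Theta\ \mathrm{finite}}\ \liminf_{N\to\infty}\ \max_{(h,k)\in J}\ \E_{P_N^{h,k}}\,\omega\big(\sqrt n(A_N-a_N)\big).
\]

\begin{theorem}\label{eff}
Assume (H1)--(H3) and $a\ne0$. Let $Z\sim\mathcal N(0,1)$ and let $\sigma_1,\sigma_2$ be given by (\ref{bounds}). Every sequence of estimators satisfies
\[
\mathrm{Risk}(A,\R\times\{0\})\ge\E\,\omega(\sigma_1Z),\qquad
\mathrm{Risk}(A,\R\times\mathcal K)\ge\E\,\omega(\sigma_2Z).
\]
The first bound is attained by $\hat a_N$ and the second by $\tilde a_N$.
\end{theorem}

\begin{proof}
Attainment follows from Proposition \ref{clt}. For the lower bounds we use the H\'ajek--Le Cam theorem \cite[Theorem 3.11.5]{VW}. In a locally asymptotically normal family with local parameter $t\in\R$ and information $I>0$, it bounds the local asymptotic risk for estimating $\lambda t$ below by $\E\,\omega(\lambda Z/\sqrt I)$. By Theorem \ref{lan}, it applies to each line $t\mapsto(th,tk)$ with $\ell_{h,k}\ne0$, and gives the bound
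\begin{equation}\label{line}
\E\,\omega\big(ahZ/\|\ell_{h,k}\|_2\big).
\end{equation}
The choice $(h,k)=(1,0)$ proves the first inequality.

For the second, let $\mathcal H$ be the Hilbert space of variables $\lambda\eta+f(\eps)$, with $\lambda\in\R$ and $f$ even, centered and square integrable. Then $\ell_{1,0}=\mu\eta/v$, and $\ell_{0,k}$ is the orthogonal projection of $k(\xi)$ on $\mathcal H$.

We claim that the $\ell_{h,k}$ are dense in $\mathcal H$. An element orthogonal to all of them has the form $f(\eps)$, with $\E[f(\eps)\mid\xi]=0$. By (H2), the integral $\int_0^\infty f(y)\exp(-y^2/(2x))\,dy$ converges absolutely and vanishes for almost every $x$ in an interval. Uniqueness of Laplace transforms gives $f=0$ a.e., which proves the claim.

The variable $\psi=(\xi-\eps^2)/\mu$ belongs to $\mathcal H$. It satisfies $\E[\psi\mid\xi]=0$ and $\E[\psi\eta]=v/\mu$, so $\E[\psi\,\ell_{h,k}]=h$. Choose $(h,k)$ along a sequence with $\ell_{h,k}\to\psi$. Then $h^2/\|\ell_{h,k}\|_2^2\to\|\psi\|_2^2=2\E\xi^2/\mu^2$, and (\ref{line}) tends to $\E\,\omega(\sigma_2Z)$.
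\end{proof}

\begin{remark}
By Theorem \ref{lan}, the total rise of the signal and the empirical averages of the residuals are locally asymptotically sufficient. The fluctuations of the path between its endpoints add nothing at first order. Neither do jumps of the gap density or atoms of $G$, although they would give faster rates if the steps $a\xi_i$ were observed directly.
\end{remark}

\section{Examples}

\subsection*{Exponential gaps}

Let $G$ be the exponential law of mean one, as in \cite{RTT}. Section \ref{expo} shows that $\eps$ has a Laplace law, $m(x)=\frac12+|x|/\sqrt2$ and $v=\frac34$. Thus $m$ is admissible, and the efficient estimator is given explicitly through (\ref{F}):
\[
\hat a_N=\frac{2M_N}{1+\sqrt2\,F_N(|x|)} .
\]
Table \ref{tab} collects the limits.

\begin{table}[h!]
\centering
\begin{tabular}{llcc}
\hline\hline
Available besides the responses & Estimator & Rate & Asymptotic variance\\ \hline
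The times & LSE of \cite{RTT} & $N$ & $3/\alpha^3$\\
The gap law & $\check a_N$ & $\sqrt n$ & $6a^2/5$\\
The gap law & $M_N$ & $\sqrt n$ & $a^2$\\
The gap law & $\hat a_N$ (efficient) & $\sqrt n$ & $3a^2/4$\\
Neither & $\tilde a_N$ (efficient) & $\sqrt n$ & $4a^2$\\
\hline\hline
\end{tabular}
\caption{Estimation of the slope under exponential renewal sampling.}\label{tab}
\end{table}

\subsection*{Deciding whether $\tau_N>1$}

It is observed in \cite{RTT} that the $N$th time leaves $[0,1]$ with probability tending to $1/2$. With unrecorded times and an unknown slope, this event can only be guessed. Theorem \ref{lan} gives the best chance of guessing correctly.

\begin{prop}\label{over}
Let $\alpha=1$ and let $G$ be exponential with mean one. For every $a$, the rule that announces $\tau_N>1$ exactly when $F_N(|x|)>1/\sqrt2$ is correct with probability tending to $2/3$. For any rules $\psi_N\in\{0,1\}$ based on the responses, and any nonempty open interval $J$ of slopes,
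\[
\limsup_{N\to\infty}\ \inf_{a\in J}\ \PP\big(\psi_N(X(a))=1_{\{\tau_N>1\}}\big)\le\frac23 .
\]
\end{prop}

\subsection*{Many short gaps}

If a gap of length exactly one lies between two very short gaps, two precise observations differ by almost exactly $a/N$. This can make the slope much easier to locate.

\begin{prop}\label{sharp}
Let $0<\gamma<1/4$. Let $G$ have an atom of mass $1/2$ at $1$, and let $G(x)=\frac12(2x)^\gamma$ for $0<x\le\frac12$. Then (H1) and (H2) hold, but $d_{TV}(P_N,P_N^{h,0})\to1$ for all $a\ne0$ and $h\ne0$.
\end{prop}

Hence Theorem \ref{lan} becomes false if $1/4$ is replaced in (H3) by any smaller exponent. Both propositions are proved in the appendix.

\subsection{Conclusions}

\begin{itemize}
\item Under jittered sampling, least squares has the same limit with and without the times.
\item Under renewal sampling, losing the times lowers the rate to $\sqrt n$ for $a\ne0$. The optimal variances are those in (\ref{bounds}).
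\item For known exponential gaps, the noise accounts for one quarter of the variance of the clock. Least squares on the mean times has efficiency $5/8$.
\item Our lower bounds do not cover purely discrete gap laws, or the boundary case where $G(x)$ has exact order $x^{1/4}$. Proposition \ref{clt} remains valid in both cases.
\end{itemize}

\section{Appendix}

\subsection{Proofs}

We use the following standard facts.

\begin{itemize}
\item[(F1)] Suppose that variables $Z_j$ are independent and centered, possibly conditionally on a $\sigma$-field, and have uniformly integrable squares. Then the sums $\sum c_jZ_j$ with deterministic $c_j$ and $\sum c_j^2\le C$ have uniformly integrable squares. To see this, truncate and recenter the $Z_j$, and bound the fourth moment of the truncated sum.
\item[(F2)] (Efron--Stein inequality \cite{St}.) If $A$ is a square integrable function of independent variables, and $A^{(j)}$ is obtained by resampling the $j$th one, then $\Var A\le\frac12\sum_j\|A-A^{(j)}\|_2^2$.
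\item[(F3)] (Le Cam's expansion.) Let densities $q_\theta$, $\theta\in\R^2$, be differentiable in quadratic mean at $0$ with score $\dot q$. Let $Z_j$ be i.i.d.\ with density $q_0$. If a deterministic array satisfies $\max_j|\theta_{Nj}|\to0$ and $\sum_j|\theta_{Nj}|^2=O(1)$, then
\[
\sum_j\log\frac{q_{\theta_{Nj}}}{q_0}(Z_j)=\sum_j\theta_{Nj}\cdot\dot q(Z_j)-\frac12\sum_j\E\big(\theta_{Nj}\cdot\dot q(Z_j)\big)^2+o_P(1).
\]
This is the triangular array form of \cite[Theorem 7.2]{V}, with the same proof.
\end{itemize}

\begin{proof}[\bf Proof of Proposition \ref{nominal}]
{\bf Jittered sampling case.} We have
\[
N(\check a_N-a)=\frac{N^3}{\sum i^2}\Big(\frac a{N^2}\sum_{i=1}^n i\nu_i+\sum_{i=1}^n\frac iN(W_{\tau_i}-W_{\tau_{i-1}})\Big).
\]
The prefactor tends to $3/\alpha^3$. The first term in the bracket has variance $O(1/N)$. The second is conditionally centered Gaussian, with variance $\sum(i/N)^2(\tau_i-\tau_{i-1})\to\alpha^3/3$.

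{\bf Renewal sampling case.} The noise contributes $O_P(1/N)$, and so
\[
\check a_N-a=\frac a{\mu\sum i^2}\sum_{j=1}^n(\xi_j-\mu)\sum_{i=j}^ni+O_P(1/N).
\]
Apply Lindeberg's theorem and $\int_0^1\big(\frac32(1-s^2)\big)^2ds=\frac65$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{resid}]
All estimates below are uniform for bounded $a$. The numbers $\bar w_l=\sum_{j\ge l}w_j$ are bounded, with $\bar w_1=1$ and $\sum_l\bar w_l=0$. Therefore the errors $e_i^\pm=r_i^\pm-\eps_i$ are
\begin{align*}
e_i^-&=\frac a{\sqrt N}\sum_{l=1}^d\bar w_l(\xi_{i+1-l}-\mu)-\sum_{l=1}^dw_l\eps_{i-l},\\
e_i^+&=-\frac a{\sqrt N}\sum_{l=1}^d\bar w_l(\xi_{i+l}-\mu)-\sum_{l=1}^dw_l\eps_{i+l}.
\end{align*}
All coefficients are $O(1/d)$, so $\|e_i^\pm\|_2=O(d^{-1/2})$. The first formula also defines $e_{n+1}^-$, and $M_N=(aS_{n+1}-\sqrt Ne_{n+1}^-)/n$. This proves the assertion on $M_N$.

The averages of $f(\eps_i)$ over $1\le i\le n$ and over $d<i\le n-d$ differ by a centered variable of variance $O(d/n^2)$. We may therefore work with the second range.

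{\bf The case $f(x)=x^2$.} Here $r_i^-r_i^+-\eps_i^2=\eps_i(e_i^-+e_i^+)+e_i^-e_i^+$. The only product with a repeated index is $a\eps_i(\xi_i-\mu)/\sqrt N$. The sum of these terms is $o_P(\sqrt n)$ by the law of large numbers. The rest of the sum over $i$ consists of bilinear forms in $\zeta_j-\E\zeta$ and $\zeta_l-\E\zeta$, with $0<l-j\le2d$ and coefficients $O(1/d)$. These forms are orthogonal, so their sum has second moment $O(n/d)=o(n)$.

{\bf Admissible $f$: the variance.} Let $e$ be one of $e^-$, $e^+$ and $(e^-+e^+)/2$, and put $A=\sum_i[f(\eps_i+e_i)-f(\eps_i)]$. Replace $\zeta_j$ by an independent copy $\zeta_j'$. The term $i=j$, if present, changes by $O(d^{-1/2})$ in $L^2$, since $f$ is Lipschitz.

For $0<|i-j|\le d$, the error $e_i$ changes by a function $D_{ij}$ of $(\zeta_j,\zeta_j')$, with $|D_{ij}|\le C|\zeta_j-\zeta_j'|/d$. The $i$th term then changes by $D_{ij}(f'(\eps_i)+\theta_{ij})$, where
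\[
\theta_{ij}=\int_0^1f'(\eps_i+e_i+uD_{ij})\,du-f'(\eps_i).
\]
The $\theta_{ij}$ are bounded. They tend to zero in probability uniformly in $i,j$, because $f'$ is almost surely continuous at $\eps_i$. The $f'(\eps_i)$ are independent, and centered by symmetry. Hence, uniformly in $j$,
\[
\|A-A^{(j)}\|_2\le Cd^{-1/2}+C\max_i\big\||\zeta_j-\zeta_j'|\,\theta_{ij}\big\|_2\longrightarrow0 .
\]
By (F2), $\Var A=o(n)$.

{\bf Admissible $f$: the mean.} Write $e_i^-=\tilde e_i+a(\xi_i-\mu)/\sqrt N$. By dominated convergence, the last term contributes
\[
\frac a{2\sqrt N}\,\E[(\xi-\mu)f'(\eps)]+o(N^{-1/2})=o(N^{-1/2})
\]
to the mean of the summand in (\ref{F}). Here we used $\E[f'(\eps)\mid\xi]=0$. After this term is removed, $\eps_i$, $\tilde e_i$ and $e_i^+$ are independent and centered. The remainder in (\ref{adm}) is bounded by $Ct^2$ on all of $\R$. By (F1), $d\,\tilde e_i^2$ and $d(e_i^+)^2$ are uniformly integrable. The mean of the summand is therefore
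\[
\E f(\eps)+\frac\kappa2\,\E\big[(\tilde e_i+e_i^+)^2-\tilde e_i^2-(e_i^+)^2\big]+o(N^{-1/2})=\E f(\eps)+o(N^{-1/2}).
\]
Together with the variance bound, this proves (\ref{expand}).
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{anchor}]
We must compare, under $\PP_N^k$, the vectors with coordinates
\[
\frac{a(S_i+\delta S_i)}{\sqrt N}+\eps_i\qquad\text{and}\qquad\frac{a(S_i+\delta S_{i^*})}{\sqrt N}+\eps_i .
\]
Given the marks and gaps, both are Gaussian with covariance $\operatorname{diag}(\xi_i)$. Their conditional total variation distance is at most $\min(1,\sqrt{D_N})$, where
\[
D_N=\frac{a^2h^2}{nN}\sum_{i=1}^n\frac{(S_i-S_{i^*})^2}{\xi_i}.
\]
By contiguity, it suffices to prove $D_N\to0$ in $\PP$-probability.

The initial run contributes a finite random variable to the sum. The other runs are i.i.d., and at most $n$ of them meet $[1,n]$. If $H$ is the contribution of one complete run, it is enough to show that
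\begin{equation}\label{run}
n\,\E\min(1,H/n^2)\longrightarrow0 .
\end{equation}
Let $y_1,\dots,y_r$ be the rigid gaps of this run. Their number is geometric, and given $r$ they are i.i.d.\ with law $G_0$. Put $\Gamma=\sum y_i$ and $\Gamma_{il}=\Gamma-y_i-y_l$, and let $x_0>0$ be the minimum of the support of $G_1$. The anchor contributes zero. Every other rigid gap is the larger one in the pair that it forms with the anchor. Thus
\[
H\le\frac{\Gamma^2}{x_0}+\sum_{i<l}\frac{\Gamma^2}{y_i\vee y_l}
\le\frac{\Gamma^2}{x_0}+8r\Gamma+2\sum_{i<l}\frac{\Gamma_{il}^2}{y_i\vee y_l}.
\]
The first two terms are integrable, so they contribute $O(1/n)$ to (\ref{run}). For the last one, define
\[
\vartheta(u)=\E\min\Big(1,\frac{u^2}{y\vee y'}\Big)\le\int_0^1G_0(u^2/t)^2\,dt,
\]
where $y,y'$ are independent with law $G_0$. By (H3), $G_0(x)^2\le C\sqrt x$ for all $x$, and $G_0(x)^2=o(\sqrt x)$ at zero. Hence $\vartheta(u)\le Cu$ for $u\ge0$, and $\vartheta(u)=o(u)$ at zero.

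Given $r$, the variable $\Gamma_{il}$ is independent of $(y_i,y_l)$. The last term therefore contributes at most $\E\sum_{i<l}n\,\vartheta(\sqrt2\,\Gamma_{il}/n)$. This tends to zero by dominated convergence, with dominating variable $Cr^2\Gamma$.
\end{proof}

Before the next two proofs, we record some properties of the $s_j$. At a smooth index, $s_j$ is the value of $-p^{-1}\partial_x((x+R_j)p)$ at $\zeta_j$. Integrating by parts in $\xi_j$ gives
\begin{equation}\label{ibp}
\E[s_j\Psi]=\E[b_j\,\partial_{\xi_j}\Psi]
\end{equation}
for every bounded function $\Psi$ of the marked sequence with a bounded continuous derivative in $\xi_j$. Let $\mathcal R$ be generated by the marks and the rigid pairs. Given $\mathcal R$, the $s_j$ are independent and centered.

For smooth $j$, let $j'<j<j''$ be the neighboring smooth indices, with $j'=0$ if there is no earlier one. Then $R_j$ is at most the sum of the rigid gaps between $j'$ and $j''$. Consequently the $s_j^2$ and $b_j^2$ are uniformly integrable, and
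\begin{equation}\label{mom}
\E[s_j^2\mid(\chi_i)_i]\le C\chi_j(j''-j')^2,\qquad \sup_j\E[\chi_j(j''-j')^4]<\infty .
\end{equation}
Along the smooth indices after the first, $(R_j,\zeta_j)$ is a stationary $1$-dependent sequence. So the averages over $j\le n$ of $b_j^2$, $b_jk'(\xi_j)$ and $\E[s_j^2\mid\mathcal R]$ converge to constants, almost surely and in $L^1$. In particular, $\max_{j\le n}b_j=o(\sqrt n)$ almost surely.

\begin{proof}[\bf Proof of Lemma \ref{blocks}]
The inverse of the map defining $\QQ_N$ sends $\xi_j$ to $\xi_j^\circ=\xi_j-\delta b_j/(1+\delta)$. The absolutely continuous part of $\QQ_N$ with respect to $\PP$ thus has density
\[
\Lambda_N=\prod_{j\le n,\ \chi_j=1}\frac{p(\xi_j^\circ,\eps_j)}{(1+\delta)\,p(\xi_j,\eps_j)}\ \prod_{j\le n}\Big(1+\frac{k(\xi_j^\circ)}{\sqrt n}\Big).
\]
The family $q_{u,w}(x,e)=(1+u)^{-1}p((x-w)/(1+u),e)$ is differentiable in quadratic mean at $(0,0)$, because $\sqrt p$ is a Schwartz function. Apply (F3) conditionally on $\mathcal R$, with $\theta_{Nj}=(\delta,\delta R_j)$. The logarithm of the first product is
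\[
\frac h{\sqrt n}\sum_{j\le n}s_j-\frac{h^2}{2n}\sum_{j\le n}\E s_j^2+o_P(1).
\]
By Taylor's formula, the logarithm of the second is
\[
\frac1{\sqrt n}\sum_{j\le n}k(\xi_j)-\frac hn\sum_{j\le n}\E[b_jk'(\xi_j)]-\frac12\E k(\xi)^2+o_P(1).
\]
By (\ref{ibp}), $\E[s_jk(\xi_i)]$ equals $\E[b_jk'(\xi_j)]$ if $i=j$, and zero otherwise. Hence
\[
\log\Lambda_N=U_N-\tfrac12\E U_N^2+o_P(1),\qquad U_N=\frac1{\sqrt n}\sum_{j\le n}\big(hs_j+k(\xi_j)\big),
\]
and $\|U_N\|_2$ is bounded. For fixed $L$, the density $\Lambda_{N,L}=d\QQ_{N,L}/d\PP$ has the same expansion with $U_{N,L}=n^{-1/2}\sum_qt_L^{(q)}$ in place of $U_N$.

The sum of the block copies of $\Sigma_L$ omits at most $2n/L+L$ of the terms $hs_j$ with $j$ smooth. The omitted indices are determined by the marks. It also omits at most $L$ terms $k(\xi_j)$. Conditional orthogonality, (\ref{mom}) and the Cauchy--Schwarz inequality give
\[
\limsup_N\|U_N-U_{N,L}\|_2\le CL^{-1/4}+L^{-1/2},
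\]
where the last term accounts for $t_L-\Sigma_L$. Thus $\Lambda_N/\Lambda_{N,L}\to1$ in probability, as $N\to\infty$ and then $L\to\infty$.

Finally, $\E\Lambda_{N,L}^2\le\exp(\|t_L\|_2^2/L)\le C$, with $C$ independent of $N$ and $L$. Therefore
\[
d_{TV}(\QQ_N,\QQ_{N,L})=\E(\Lambda_{N,L}-\Lambda_N)^+\le C\,\big\|(1-\Lambda_N/\Lambda_{N,L})^+\big\|_2 ,
\]
which tends to zero in the same iterated limit.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{proj}]
Put $u_j=k(\xi_j)-\ell_{h,k}(\zeta_j)$. By (\ref{ell}),
\begin{equation}\label{u}
\E[u_j\mid\eps_j]=0,\qquad \E[u_j\xi_j]=\E[k(\xi)\eta]-cv=-h\mu .
\end{equation}
We have
\[
\frac{\Sigma_L}{\sqrt L}=\frac1{\sqrt L}\sum_{j\le L}\ell_{h,k}(\zeta_j)+V_L,\qquad
V_L=\frac1{\sqrt L}\Big(h\sum_{j\in\mathcal I_L}s_j+\sum_{j\le L}u_j\Big).
\]
The first term is a function of $O_L$, with second moment $I$. By (F1), the $V_L^2$ are uniformly integrable. It therefore suffices to prove that $\E[V_L\mid O_L]\to0$ in $L^1$, that is,
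\begin{equation}\label{dual}
\sup_{|\phi|\le1}\big|\E[V_L\,\phi(O_L)]\big|\longrightarrow0 .
\end{equation}

{\bf Smoothing the test function.} Fix $0<\lambda<1/2$ and put $K=[\lambda L]$. Let $V_L'$ be the part of $V_L$ with indices $j>2K$. Then $\|V_L-V_L'\|_2\le C\sqrt\lambda$. Let $\mathcal A$ be generated by $\eps_1,\dots,\eps_L$ and by the marks and rigid gaps with index at most $2K$. Given $\mathcal A$, the smooth gaps with index at most $2K$ are independent of each other and of $(\chi_j,\xi_j)_{j>2K}$. They do not enter $V_L'$. Hence
\[
\E[V_L'\,\phi(O_L)]=\E[V_L'\,\Psi(T)],
\]
where
\[
T=\frac{S_L-S_{2K}}{\sqrt L},\qquad \Psi(x)=\E\big[\phi(S_{2K}+\sqrt L\,x,\eps_1,\dots,\eps_L)\mid\mathcal A\big].
\]

Let $K_1$ be the number of smooth indices in $[1,K]$. If $K_1\ge1$, the sum of their gaps has a smooth density $q_1$ given $\mathcal A$. Its logarithmic derivative is the conditional expectation of $K_1^{-1}\sum_{j\le K}\rho_j$ given $\mathcal A$ and that sum. Thus
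\[
\int|q_1'|\le\frac1{K_1}\Big(\sum_{j\le K}\E[\rho_j^2\mid\chi_j,\eps_j]\Big)^{1/2}.
\]
Define $q_2$ in the same way for $(K,2K]$. By the law of large numbers, both $\int|q_1'|$ and $\int|q_2'|$ are at most $C/\sqrt K$ on an event $B_L\in\mathcal A$ with $\PP(B_L)\to1$. The conditional density of $S_{2K}$ is a translate of $q_1*q_2$. On $B_L$ we therefore have
\[
|\Psi'|\le\sqrt L\int|q_1'|\le C_\lambda,\qquad |\Psi''|\le L\int|q_1'|\int|q_2'|\le C_\lambda .
\]
We set $\Psi=0$ outside $B_L$, which changes $\E[V_L'\Psi(T)]$ by $o(1)$. This error and those below are uniform in $\phi$.

{\bf The terms $s_j$.} Let $\bar b_L=L^{-1}\sum_{j\in\mathcal I_L,\,j>2K}b_j$. The sum telescopes, so $\bar b_L\to(1-2\lambda)\mu$ in probability. The convergence holds in $L^1$, since $0\le\bar b_L\le S_L/L$. By (\ref{ibp}),
\begin{equation}\label{c1}
\frac h{\sqrt L}\,\E\Big[\sum_{j\in\mathcal I_L,\,j>2K}s_j\Psi(T)\Big]=h\,\E[\bar b_L\Psi'(T)]=(1-2\lambda)h\mu\,\E\Psi'(T)+o(1).
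\end{equation}

{\bf The terms $u_j$.} Let $j>2K$. Given $\mathcal A$, the variable $u_j$ is centered and independent of $T-\xi_j/\sqrt L$. Hence
\begin{align*}
\E[u_j\Psi(T)]&=\E\big[u_j\big(\Psi(T)-\Psi(T-\xi_j/\sqrt L)\big)\big]\\
&=\frac1{\sqrt L}\Big(\E[u_j\xi_j\Psi'(T)]+O\big(\E[|u_1\xi_1|\min(1,\xi_1/\sqrt L)]\big)\Big).
\end{align*}
The last expectation tends to zero, since $u_1\xi_1$ is integrable. Sum over $j$, and use (\ref{u}) and the law of large numbers in $L^1$. We obtain
\begin{equation}\label{c2}
\frac1{\sqrt L}\sum_{j=2K+1}^L\E[u_j\Psi(T)]=-(1-2\lambda)h\mu\,\E\Psi'(T)+o(1).
\end{equation}
The main terms of (\ref{c1}) and (\ref{c2}) cancel. The upper limit in (\ref{dual}) is thus at most $C\sqrt\lambda$, and $\lambda$ is arbitrary.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{over}]
Here $n=N$. Put $V_N=\sqrt n(F_N(m)-1)$. The stated rule announces $\tau_N>1$ when $V_N>0$. By Lemma \ref{resid}, $(V_N,\sqrt n(\tau_N-1))$ converges to a centered Gaussian pair with variances $1/4$ and $1$, and correlation $1/2$. The two signs agree with probability $\frac12+\frac1\pi\arcsin\frac12=\frac23$.

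For the upper bound, fix $a\in J\setminus\{0\}$ and put $U_N=\sqrt n(M_N/a-1)-V_N$. With slope $a_N$, Lemma \ref{resid} gives
\[
\sqrt n(\tau_N-1)=U_N+V_N-h+o_P(1).
\]
It also shows that $(U_N,V_N)$ converges in law to independent variables $U\sim\mathcal N(h,v)$ and $V\sim\mathcal N(0,1/4)$, where $v=3/4$.

Take a subsequence that realizes the upper limit in the statement, and along which $(\psi_N,U_N,V_N)$ converges in law for $h=0$. By Theorem \ref{lan} and Le Cam's third lemma, this triple converges for every $h$. Its limit $(\psi,U,V)$ has density $\exp\{(hU-h^2/2)/v\}$ with respect to the limit for $h=0$. For each $h$, our upper limit is therefore at most the probability that $\psi=1_{\{U+V>h\}}$.

Average over $h\sim\mathcal N(0,s^2)$. Given $(\psi,U,V)$, the law of $h$ is $\mathcal N(\lambda U,\lambda v)$, with $\lambda=s^2/(s^2+v)$. If $\Phi$ is the standard normal distribution function, the averaged probability is at most
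\[
\E\,\Phi\Big(\frac{|V+(1-\lambda)U|}{\sqrt{\lambda v}}\Big).
\]
The variance of $(1-\lambda)U$ is $v^2/(s^2+v)$. As $s\to\infty$, the bound thus tends to $\E\,\Phi(|V|/\sqrt v)=\frac12+\frac1\pi\arctan\frac1{\sqrt3}=\frac23$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{sharp}]
Hypotheses (H1) and (H2) are clear. For $i=1,4,7,\dots$ with $i+2\le n$, put $D_i=\sqrt N(X_{i+2}-X_i)$ and $\Delta_i=\xi_i+\xi_{i+2}$. With slope $a'$,
\[
D_i=a'(\xi_{i+1}+\xi_{i+2})+\sqrt{N\Delta_i}\,Z_i ,
\]
where the $Z_i$ are independent standard normal variables, independent of the gaps. Note that $\PP(\Delta_i\le x)$ has exact order $x^{2\gamma}$ as $x\downarrow0$. Since $4\gamma<1$, we can choose $\kappa,\theta>0$ with
\[
(1+\kappa)(1-4\gamma)<\theta<\frac{1-4\gamma}{4\gamma}.
\]
Let $w=N^{-1/2-\theta}$, and let $B_N$ be the event that $|D_i-a|\le w$ for some $i$.

Suppose the slope is $a$. For large $N$, the conditions $\xi_{i+1}=1$, $\Delta_i\le w^2/(4N)$ and $|Z_i|\le1$ imply $|D_i-a|\le w$. They hold independently for different $i$, with probability at least a constant times $N^{-4\gamma(1+\theta)}$. Since $4\gamma(1+\theta)<1$, we get $P_N(B_N)\to1$.

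Suppose the slope is $a_N$. With probability tending to one, all $|Z_i|\le\log N$. On this event, the indices with $\Delta_i\le N^{-2-2\kappa}$ satisfy $D_i=a_N\xi_{i+1}+o(N^{-1/2})$ uniformly. Since $\xi_{i+1}\in(0,\frac12]\cup\{1\}$, they have $|D_i-a|\ge|ah|/(2\sqrt n)>w$ for large $N$. For the other indices, we bound the Gaussian density by its maximum. This gives
\[
P_N^{h,0}(B_N)\le o(1)+\frac{nw}{\sqrt N}\,\E\big[\Delta_1^{-1/2};\,\Delta_1>N^{-2-2\kappa}\big]
\le o(1)+CN^{(1+\kappa)(1-4\gamma)-\theta}\longrightarrow0 .\qedhere
\]
\end{proof}

\subsection{Conditional moments under exponential gaps}\label{expo}

For $\lambda>0$, the Brownian resolvent density is
\[
u_\lambda(y)=\int_0^\infty e^{-\lambda x}\,\frac{e^{-y^2/(2x)}}{\sqrt{2\pi x}}\,dx=\frac{e^{-\sqrt{2\lambda}\,|y|}}{\sqrt{2\lambda}} .
\]
If $\xi$ is exponential with mean one, then $\eps$ has density $u_1$, and $\E|\eps|=1/\sqrt2$. Differentiating $\log u_\lambda(y)$ once and twice at $\lambda=1$ gives
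\[
m(y)=\frac12+\frac{|y|}{\sqrt2},\qquad \Var(\xi\mid\eps=y)=\frac12+\frac{|y|}{2\sqrt2}.
\]
Hence $v=3/4$ and $\Var m(\eps)=1/4$.

\begin{thebibliography}{99}

\bibitem{AM} Y. A\"it-Sahalia and P. A. Mykland. The effects of random and discrete sampling when estimating continuous-time diffusions. \emph{Econometrica} 71 (2003), 483--549.

\bibitem{A} H. Araya, N. Bahamonde, L. Ferm\'in, T. Roa and S. Torres. On the consistency of the least squares estimator in models sampled at random times driven by long memory noise. \emph{Statist. Sinica} 33 (2023), 1--26 (the renewal case) and 331--351 (the jittered case).

\bibitem{BC} V. Bally and L. Caramellino. Asymptotic development for the CLT in total variation distance. \emph{Bernoulli} 22 (2016), 2442--2485.

\bibitem{BTV} K. Bertin, S. Torres and L. Viitasaari. Least square estimators in linear regression models under negatively superadditive dependent random observations. arXiv:2110.02756.

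\bibitem{GG} A. Gloter and E. Gobet. LAMN property for hidden processes: the case of integrated diffusions. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 44 (2008), 104--128.

\bibitem{GJ} A. Gloter and J. Jacod. Diffusions with measurement errors. I. Local asymptotic normality. \emph{ESAIM Probab. Statist.} 5 (2001), 225--242.

\bibitem{JB} O. Johnson and A. Barron. Fisher information inequalities and the central limit theorem. \emph{Probab. Theory Related Fields} 129 (2004), 391--409.

\bibitem{K} A. Kumar. Bandlimited field sampling using mobile sensors in the absence of location information. arXiv:1509.03966.

\bibitem{LY} L. Le Cam and G. L. Yang. On the preservation of local asymptotic normality under information loss. \emph{Ann. Statist.} 16 (1988), 483--520.

\bibitem{MYYZ} Z.-M. Ma, L.-Q. Yao, S. Yuan and H.-Z. Zhang. Entropic conditional central limit theorem and Hadamard compression. arXiv:2401.11383.

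\bibitem{RTT} T. Roa, S. Torres and C. Tudor. Limit distribution of the least square estimator with observations sampled at random times driven by standard Brownian motion. arXiv:2012.08966.

\bibitem{St} J. M. Steele. An Efron--Stein inequality for nonsymmetric statistics. \emph{Ann. Statist.} 14 (1986), 753--758.

\bibitem{V} A. W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem{VW} A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem{WG} D. S. Weller and V. K. Goyal. On the estimation of nonrandom signal coefficients from jittered samples. arXiv:1007.5034.

\bibitem{YY} T. Ye and L.-Q. Yao. Conditional Fisher-information central limit theorems under log-concavity with information-theoretic consequences. arXiv:2609.07150.

\end{thebibliography}

\end{document}
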